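# Support points, total Fenchel-Lagrange duality and duality gaps in Fréchet spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a nonempty closed convex subset $U$ of a Fréchet space *tauberian* if, for some continuous seminorm $q$, every $q$-Cauchy sequence in $U$ has a weak cluster point. We prove that this property is necessary and sufficient for the Bishop-Phelps theorem to hold for all closed convex subsets of $U$. It also characterizes when all proper convex lower semicontinuous functions with domain in $U$ have maximal monotone subdifferentials. For bounded $U$, it is necessary and sufficient for *stable total Fenchel-Lagrange duality* to exclude duality gaps in all convex problems with geometric constraint set $U$. For bounded $U$, stable total duality always implies *stable strong duality* exactly when $U$ is weakly compact.

**Keywords.** Fenchel-Lagrange dual, total duality, duality gap, basic constraint qualification, Bishop-Phelps theorem, Fréchet space

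**AMS subject classification (2020).** 49N15, 90C25, 46A04, 46A55

## 1 Introduction

Consider the convex optimization problem

$$(P)\qquad \inf_{\substack{x\in U,\\ g(x)\in -C}} f(x)$$

and the problems obtained by adding a continuous linear functional to $f$. Working in locally convex spaces, Boţ, Grad and Wanka [4] studied three Fenchel-Lagrange duals of $(P)$, having treated the Lagrange dual in [5]. They characterized *stable strong duality* by closedness conditions. They characterized *stable total duality*, which concerns only the perturbed problems that have a solution, by subdifferential formulae. These formulae generalize the basic constraint qualification and the locally Farkas-Minkowski condition.

The closedness conditions imply the subdifferential formulae, but not conversely [4, Remark 16]. A zero duality gap can be characterized through $\varepsilon$-subdifferentials [2]. We ask what the exact formulae alone imply. If multipliers exist at every optimal solution of every perturbed problem, can there still be a duality gap?

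For bounded $U$ in a Banach space there cannot, because the solvable perturbations are dense by the theorems of Bishop-Phelps [1] and Brøndsted-Rockafellar [6]. These theorems may fail in Fréchet spaces. Klee [12] found a closed convex subset of $\mathbb R^{\mathbb N}$ without support points, which led in [6] to a function without subgradients. Peck [14] found a bounded such set in every countably infinite product of nonreflexive Banach spaces. Positive results in locally convex spaces are available under weak compactness type assumptions [7], and counterexamples in incomplete normed spaces appear in [3, 8, 16]. To our knowledge, no criterion has been given for the Fréchet spaces, or the convex sets in them, on which the Bishop-Phelps theorem holds.

We give such a criterion and use it to answer the question above. For a nonempty closed convex subset $U$ of a Fréchet space we prove the following.

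- $U$ is tauberian if and only if each of its nonempty, non-affine, closed convex subsets has a support functional that is nonconstant on that subset. The same condition characterizes the existence of subgradients and the maximal monotonicity of subdifferentials for proper convex lower semicontinuous functions with domain in $U$ (Theorem 1).
- If $U$ is bounded, the subdifferential formulae exclude all duality gaps, for all convex data, if and only if $U$ is tauberian (Theorem 3).
- If $U$ is bounded, they imply stable strong duality, for all convex data, if and only if $U$ is weakly compact (Theorem 4).

Sufficiency of the tauberian condition follows by factoring through a Banach space. The main work is necessity, which has to be proved without any product structure.

Section 2 fixes the notation and collects the tools. Section 3 deals with support points and subgradients, and Section 4 with duality. Some conclusions end the paper.

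## 2 Preliminaries

Let $X$ be a real Fréchet space with dual $X^*$, and let $q_1\le q_2\le\dots$ be seminorms defining its topology. The *strong topology* of $X^*$ is that of uniform convergence on bounded sets.

For a continuous seminorm $q$, let $X_q$ be the Banach space obtained by completing $X/\ker q$, and let $j_q:X\to X_q$ be the canonical map. We identify $X_q^*$ with the $q$-continuous linear functionals on $X$. For $q=q_n$ we write $X_n$ and $j_n$.

The indicator and support functions of a set $A$ are $\delta_A$ and $\sigma_A$, and its closed convex hull is $\overline{\operatorname{co}}\,A$. The domain, conjugate and subdifferential of $h$ are $\operatorname{dom}h$, $h^*$ and $\partial h$. We put $R(\partial h)=\bigcup_x\partial h(x)$. A *support functional* of $A$ is a $p\in X^*$ that attains its supremum on $A$. It is *proper* if it is nonconstant on $A$.

**Lemma 1** (see [6, 15]). *If $\varphi$ is a proper convex lower semicontinuous function on a Banach space, then $R(\partial\varphi)$ is norm dense in $\operatorname{dom}\varphi^*$ and $\partial\varphi$ is maximal monotone.*

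**Definition 1.** A continuous seminorm $q$ is *tauberian on* a closed convex set $U$ if every $q$-Cauchy sequence in $U$ has a weak cluster point in $X$. The set $U$ is *tauberian* if such a seminorm exists. The space $X$ is *boundedly tauberian* if a single seminorm is tauberian on all bounded closed convex sets.

The property passes to larger seminorms and to closed convex subsets. The name comes from the tauberian operators of Kalton and Wilansky [11]. Neidinger and Rosenthal [13] characterized these through the closedness of images of bounded closed convex sets.

*Example 1.* Closed convex subsets of Banach spaces are tauberian. So are weakly compact convex sets, with $q=0$.

The space $C_b^\infty(\mathbb R)$ of smooth functions with all derivatives bounded is neither normable nor reflexive, but it is boundedly tauberian. Indeed, the Landau-Kolmogorov inequality $\|u^{(m)}\|_\infty^2\le c_m\|u\|_\infty\|u^{(2m)}\|_\infty$ shows that its bounded $\|\cdot\|_\infty$-Cauchy sequences converge.

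*Example 2.* A countably infinite product of nonreflexive Banach spaces is not boundedly tauberian, since each continuous seminorm vanishes on some factor.

For an example with a continuous norm, take $X=L^1(\mathbb R)\cap C(\mathbb R)$ with $q_n(u)=\|u\|_1+\max_{[-n,n]}|u|$. Let $U$ be the bounded set of continuous probability densities $u\le 1$. Some sequence in $U$, supported in $[n,n+3]$, converges in $L^1$ to the characteristic function of $[n+1,n+2]$. It is $q_n$-Cauchy and has no weak cluster point in $X$. Hence $U$ is not tauberian.

**Lemma 2.** *Let $q$ be tauberian on $U$. Let $h$ be proper, convex and lower semicontinuous, with $\operatorname{dom}h\subseteq U$ and $\operatorname{dom}h^*\cap X_q^*\ne\emptyset$. Then*

$$\hat h(z)=\inf\{h(x):j_qx=z\}$$

*is proper, convex and lower semicontinuous on $X_q$, and $\hat h^*=h^*$ on $X_q^*$. If $p\in\partial\hat h(z)$, then $p\in\partial h(x)$ for some $x$ with $j_qx=z$.*

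**Proof.** Convexity and the formula for the conjugate are immediate, and they show that $\hat h$ is proper.

Let $z_k\to z$ and $\hat h(z_k)\le r$. Choose $x_k\in U$ with $j_qx_k=z_k$ and $h(x_k)\le r+1/k$. This sequence is $q$-Cauchy, so it has a weak cluster point $x$. Then $j_qx=z$, and $h(x)\le r$ by weak lower semicontinuity.

Thus $\hat h$ is lower semicontinuous. Constant sequences $z_k$ show that its defining infimum is attained when finite. If $p\in\partial\hat h(z)$ and $x$ attains that infimum, then $h(x)+h^*(p)=p(x)$, so $p\in\partial h(x)$. □

**Lemma 3.** *A bounded sequence in $X$ without weak cluster points has a subsequence $(x_k)$ such that, for all large $n$,*

$$\bigcap_{l\ge1}\overline{\operatorname{co}}\{j_nx_k:k\ge l\}=\emptyset\quad\text{in }X_n. \tag{1}$$

**Proof.** The space $X$ embeds as a closed subspace of $\prod_nX_n$. By Tychonoff's theorem, the image of the sequence in some $X_m$ is not relatively weakly compact. By the Eberlein-Šmulian theorem we may assume that $z_k=j_mx_k$ has no weakly convergent subsequence.

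Countably many functionals separate the points of the closed span of $(z_k)$. Pass to a subsequence on which they all converge. The intersection in (1), for $n=m$, then contains at most one point.

Suppose it contains $z$. Since $(z_k)$ does not converge weakly to $z$, there are $z^*\in X_m^*$ and a further subsequence with $z^*(z_k-z)\ge1$. For this subsequence the intersection is empty. The canonical maps $X_n\to X_m$ give (1) for all $n\ge m$. □

We now fix the optimization framework, which is that of [4]. Let $U\subseteq X$ be nonempty, closed and convex. By *admissible data* we mean:

- a separated locally convex space $Y$, ordered by a closed convex cone $C$ with dual cone $C^*$;
- a proper $C$-convex map $g:X\to Y\cup\{\infty\}$ with closed $C$-epigraph;
- a proper convex lower semicontinuous function $f$ whose domain meets $\mathcal A=U\cap g^{-1}(-C)$.

For $\lambda\in C^*$, including $\lambda=0$, the function $\lambda g$ equals $\lambda\circ g$ on $\operatorname{dom}g$ and $+\infty$ elsewhere. For $p\in X^*$ consider

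$$(P_p)\qquad\inf_{x\in\mathcal A}[f(x)+p(x)]$$

and its duals, with suprema over $\lambda\in C^*$ and $\alpha,\beta\in X^*$:

$$\begin{aligned}
(D_p^1)&\qquad\sup\{-f^*(\beta)-\sigma_U(-p-\alpha)-(\lambda g)^*(\alpha-\beta)\},\\
(D_p^2)&\qquad\sup\{-f^*(\beta)-(\lambda g+\delta_U)^*(-p-\beta)\},\\
(D_p^3)&\qquad\sup\{-(f+\delta_U)^*(\beta)-(\lambda g)^*(-p-\beta)\},\\
(D_p^4)&\qquad\sup\{-(f+\delta_U+\lambda g)^*(-p)\}.
\end{aligned}$$

The first three are the Fenchel-Lagrange duals of [4], and the fourth is the Lagrange dual. For fixed $\lambda$, each of the first three objectives is at most the fourth. Hence the optimal values satisfy

$$v(D_p^i)\le v(D_p^4)\le v(P_p).$$

*Strong duality* means that $v(D_p^i)=v(P_p)$ and the dual has a solution. It implies strong duality for $(D_p^4)$. *Total duality* means that, in addition, $(P_p)$ has a solution.

The set $\mathcal A$ is closed and convex, so $h=f+\delta_{\mathcal A}$ is proper, convex and lower semicontinuous. We have $v(P_p)=-h^*(-p)$, and $(P_p)$ is solvable exactly when $-p\in R(\partial h)$.

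Condition $(GBCQ_i)$ requires that, at every $x\in\operatorname{dom}h$,

$$\partial h(x)=\bigcup_{\lambda\in C^*,\ (\lambda g)(x)=0}\Sigma_i(\lambda,x),$$

where

$$\begin{aligned}
\Sigma_1&=\partial f(x)+\partial\delta_U(x)+\partial(\lambda g)(x),&
\Sigma_2&=\partial f(x)+\partial(\lambda g+\delta_U)(x),\\
\Sigma_3&=\partial(f+\delta_U)(x)+\partial(\lambda g)(x),&
\Sigma_4&=\partial(f+\delta_U+\lambda g)(x).
\end{aligned}$$

The inclusion "$\supseteq$" always holds.

**Lemma 4** (see [4, Theorem 8 and Remark 8] and [5]). *Condition $(GBCQ_i)$ holds if and only if there is total duality for $(P_p)$ and $(D_p^i)$ whenever $(P_p)$ is solvable. Moreover, $(GBCQ_1)$ implies the other three conditions.*

## 3 Characterizations for support points and subgradients

We begin with two constructions inside a separable closed convex set $W\subseteq X$.

Let $(v_i,w_i)_{i\ge1}$ list every ordered pair from a countable dense subset of $W$ infinitely often, and put $d_i=\frac14(v_i-w_i)$. For every $p\in X^*$ that is nonconstant on $W$, there is then a $c>0$ such that

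$$p(d_i)=c\quad\text{for infinitely many }i. \tag{2}$$

Given nonempty bounded sets $S_i\subseteq W$, we call positive weights $\varepsilon_i$ with sum $1$ *adapted* if $\sum_i\varepsilon_i\sup_{S_i}q_n<\infty$ for every $n$. Weights proportional to $2^{-i}/(1+\sup_{S_i}q_i)$ are adapted. For such weights, the series $\sum_i\varepsilon_iy_i$ with $y_i\in\overline{\operatorname{co}}\,S_i$ converge uniformly in the choice of the $y_i$. Their sums form a bounded subset of $W$.

The first construction uses one noncompact sequence for each seminorm, as Peck's example [14] suggests. The seminorms themselves prevent cancellation between the sequences.

**Lemma 5.** *Suppose that, for every $n$, the set $W$ contains a bounded $q_n$-Cauchy sequence without weak cluster points. Then there is a bounded closed convex set $G\subseteq W\times[0,1]$ such that $A=\{x:(x,0)\in G\}$ is nonempty and every $p\in X^*$ that is nonconstant on $W$ has the following properties:*

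*(a) $p$ does not attain its supremum on $A$;*

*(b) there is a $\gamma>0$ such that $\sup_{(x,s)\in G}[p(x)-\lambda s]\ge\sigma_A(p)+\gamma$ for all $\lambda\in\mathbb R$.*

**Proof.** Apply the hypothesis and Lemma 3 alternately, passing to a subsequence of the seminorms and relabelling it. We obtain bounded sequences $(x_{ik})_{k\ge1}$ in $W$, one for each $i\ge1$, with

$$q_i(x_{i,k+1}-x_{ik})\le\frac1{ik(k+1)}, \tag{3}$$

$$\bigcap_{r\ge1}\overline{\operatorname{co}}\{j_{i+1}x_{ik}:k\ge r\}=\emptyset. \tag{4}$$

Take weights $\varepsilon_i$ adapted to $S_i=\{v_i,w_i,x_{i1},x_{i2},\dots\}$. Put $m_i=\frac14(v_i+w_i)$ and

$$y_{ik}=\tfrac12x_{ik}+m_i-\tfrac1k d_i,\qquad y'_{ik}=\tfrac12x_{ik}+m_i+d_i.$$

Both points are convex combinations of elements of $S_i$. Let $G$ consist of all pairs

$$\Big(\sum_i\varepsilon_i\sum_k(a_{ik}y_{ik}+b_{ik}y'_{ik}),\ \sum_i\varepsilon_i\sum_k\frac{b_{ik}}k\Big),$$

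where $a_{ik},b_{ik}\ge0$ and $\sum_k(a_{ik}+b_{ik})=1$ for each $i$. This is a bounded convex subset of $W\times[0,1]$. The set $A$ consists of the first components obtained with $b=0$.

*Closedness of $G$.* Let $(x^\nu,s^\nu)\in G$ converge, with coefficients $a^\nu,b^\nu$. Write $\mu_{ik}^\nu=a_{ik}^\nu+b_{ik}^\nu$ and $\xi_i^\nu=\sum_k\mu_{ik}^\nu x_{ik}$. Then

$$x^\nu=\sum_i\varepsilon_i\big(\tfrac12\xi_i^\nu+m_i+\tau_i^\nu d_i\big),\qquad |\tau_i^\nu|\le1. \tag{5}$$

After passing to a subsequence, all $a_{ik}^\nu$, $b_{ik}^\nu$ and $\tau_i^\nu$ converge. Let $\mu_{ik}=\lim_\nu\mu_{ik}^\nu$.

If $\sum_k\mu_{ik}=1$ for every $i$, then the coefficients converge in $\ell^1$ for each $i$. By uniform convergence of the series over $i$, the limit of $(x^\nu,s^\nu)$ lies in $G$.

Otherwise, let $i$ be the first index with $\sum_k\mu_{ik}<1$, and put $j=j_{i+1}$. For $l<i$, the vectors $\xi_l^\nu$ converge in $X$.

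For $l>i$, inequality (3) shows that $(jx_{lk})_k$ has a limit $\zeta_l$ in $X_{i+1}$. Therefore

$$j\xi_l^\nu=\zeta_l+\sum_k\mu_{lk}^\nu(jx_{lk}-\zeta_l)$$

converges as $\nu\to\infty$. It now follows from (5) that $j\xi_i^\nu$ converges as well, say to $z$.

For every $r$ we have

$$z_r:=\frac{z-\sum_{k<r}\mu_{ik}jx_{ik}}{1-\sum_{k<r}\mu_{ik}}
=\lim_\nu\frac{\sum_{k\ge r}\mu_{ik}^\nu jx_{ik}}{\sum_{k\ge r}\mu_{ik}^\nu}
\in\overline{\operatorname{co}}\{jx_{ik}:k\ge r\}.$$

Since $\sum_k\mu_{ik}<1$, the sequence $(z_r)$ converges. Its limit contradicts (4). Hence $G$ is closed.

*Proof of (a).* Let $p$ be nonconstant on $W$, with $|p|\le Lq_n$. By (2), choose $i\ge n$ with $p(d_i)=c>L/(2i)$. Then (3) gives

$$p(y_{i,k+1})-p(y_{ik})\ge\frac{c-L/(2i)}{k(k+1)}>0.$$

At any point of $A$, moving each coefficient $a_{ik}$ from position $k$ to position $k+1$ therefore increases $p$ strictly.

*Proof of (b).* Keep the same $i$, and let $\ell=\lim_kp(y_{ik})$. Then $p(y_{ik})\le\ell$ for all $k$, while $p(y'_{ik})\to\ell+c$.

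Given $x\in A$, replace the $i$-th convex combination in its representation by $y'_{ik}$. This produces points $(x^{(k)},\varepsilon_i/k)\in G$ with $\liminf_kp(x^{(k)})\ge p(x)+\varepsilon_ic$. Thus (b) holds with $\gamma=\varepsilon_ic$. □

The second construction handles unbounded sequences. It adapts the idea behind Klee's example [12], in which later coordinates act as barriers for earlier ones.

**Lemma 6.** *Suppose that, for every $n$, the set $W$ contains a sequence that is $q_n$-bounded but unbounded in $X$. Then $W$ contains a nonempty closed convex set $A$ that is not affine and whose support functionals are all constant on $W$.*

**Proof.** An unbounded sequence is weakly unbounded. After passing to a subsequence of the seminorms, we can therefore choose $q_i$-bounded sequences $(x_{ik})_k$ in $W$ and functionals $u_i\in X_{i+1}^*$ with $u_i(x_{ik})\to+\infty$ as $k\to\infty$.

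*Claim.* Let $b\in W$, $i\ge1$ and $\eta>0$. Let $(R_l)_{l\ge1}$ be real numbers with $u_l(b)>R_l$ for $l<i$. Then some $b'\in W$ satisfies $q_i(b'-b)\le\eta$ and $u_l(b')>R_l$ for all $l$.

To prove this, put $\gamma_m=u_m(b)-R_m$ for $m<i$, and $\gamma_m=1$ for $m\ge i$. Starting from $b_{i-1}=b$, define

$$b_l=(1-\theta_l)b_{l-1}+\theta_lx_{l,k_l}\qquad(l\ge i).$$

The sequence $(x_{lk})_k$ is $q_l$-bounded, and $u_m$ is $q_l$-continuous for $m<l$. We may thus choose $\theta_l\in(0,1)$ so small that, whatever $k_l$ is,

$$q_l(b_l-b_{l-1})\le2^{-l}\eta,\qquad |u_m(b_l-b_{l-1})|\le2^{-l}\gamma_m\quad(m<l).$$

Then choose $k_l$ so large that $u_l(b_l)>R_l+1$. The sequence $(b_l)$ is Cauchy in $X$, and summing these estimates shows that its limit $b'$ proves the claim.

Now take weights $\varepsilon_i$ adapted to $S_i=\{v_i,w_i\}$. Let $A_0$ consist of the points

$$\tfrac12b+\tfrac12\sum_i\varepsilon_i\big((1-s_i)v_i+s_iw_i\big), \tag{6}$$

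where $b\in W$, $s_i\in(0,1]$ and $u_i(b)>1/s_i$ for all $i$. The claim with $i=1$ shows that $A_0\neq\emptyset$. This set is convex because $s\mapsto1/s$ is convex. Let $A\subseteq W$ be its closure.

Let $p$ be nonconstant on $W$. By (2), choose $i$ with $p\in X_i^*$ and $p(d_i)=c>0$. Take $x\in A$ and points $x^\nu\in A_0$ converging to $x$, with parameters $b^\nu,s^\nu$. The series in (6) ranges over a bounded set, so $(b^\nu)$ is bounded. Hence $s_i^\nu\ge\rho$ for some $\rho>0$ and all $\nu$.

Halve $s_i^\nu$ and leave the other $s_l^\nu$ unchanged. This increases the value of $p$ in (6) by at least $\varepsilon_ic\rho$. By the claim, all the constraints can be restored by replacing $b^\nu$ with some $b'$ satisfying $|p(b'-b^\nu)|\le\varepsilon_ic\rho$. Consequently,

$$\sigma_A(p)\ge p(x^\nu)+\tfrac12\varepsilon_ic\rho.$$

Letting $\nu\to\infty$ shows that $p$ does not attain its supremum at $x$.

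Finally, $-u_1$ is bounded above on $A$ and nonconstant on $W$, so it has a finite unattained supremum on $A$. Thus $A$ is not affine. □

**Theorem 1.** *For a nonempty closed convex subset $U$ of a Fréchet space, the following statements are equivalent:*

*(i) $U$ is tauberian;*

*(ii) every nonempty closed convex subset of $U$ that is not affine has a proper support functional;*

*(iii) every proper convex lower semicontinuous function $h$ with $\operatorname{dom}h\subseteq U$ has a subgradient at some point;*

*(iv) for every such $h$, the set $R(\partial h)$ is strongly dense in $\operatorname{dom}h^*$ and $\partial h$ is maximal monotone.*

**Proof.** "(i)⇒(iv)" Given $p\in\operatorname{dom}h^*$, choose a seminorm $q\ge|p|$ that is tauberian on $U$. By Lemmas 1 and 2, for every $\varepsilon>0$ there is a $p'\in R(\partial h)$ with $|p'-p|\le\varepsilon q$. This proves density.

Next, let $(x,p)$ be monotonically related to the graph of $\partial h$. Fix $p_0\in\operatorname{dom}h^*$, and choose a seminorm $q\ge|p|,|p_0|$ that is tauberian on $U$. By Lemma 2, $(j_qx,p)$ is monotonically related to the graph of $\partial\hat h$. Lemma 1 yields $p\in\partial\hat h(j_qx)$, so

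$$p(x)-h^*(p)=\hat h(j_qx)\ge p_0(x)-h^*(p_0).$$

Taking the supremum over $p_0$ gives $p(x)-h^*(p)\ge h(x)$, that is, $p\in\partial h(x)$.

"(iv)⇒(iii)" This holds because $\operatorname{dom}h^*\ne\emptyset$.

"(iv)⇒(ii)" Let $A\subseteq U$ be nonempty, closed, convex and not affine. Strictly separate $A$ from a point of its affine hull outside $A$. The resulting functional is bounded above and nonconstant on $A$. By (iv) for $h=\delta_A$, it can be approximated by support functionals of $A$, and the sufficiently close ones are proper.

"(ii)⇒(i)" Suppose $U$ is not tauberian. For each $n$, choose a $q_n$-Cauchy sequence in $U$ without weak cluster points. The closed convex hull $W$ of all these sequences is separable and not tauberian. It suffices to show the following.

$(*)$ *Every separable closed convex set $W$ that is not tauberian contains a nonempty, non-affine, closed convex set whose support functionals are all constant on $W$.*

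If the hypothesis of Lemma 5 holds, take its set $A$. It is bounded, and by (a) it is not a singleton, so it is not affine. If that hypothesis fails for some $n_0$, then $W$ contains an unbounded $q_n$-Cauchy sequence for every $n\ge n_0$. In this case Lemma 6 applies.

"(iii)⇒(i)" Suppose again that $U$ is not tauberian, and take $W$ as above. Apply $(*)$ to $W\times[0,1]$ in $X\times\mathbb R$, obtaining a set $B$. The function

$$h(x)=\min\{t:(x,t)\in B\},\qquad\min\emptyset=+\infty,$$

is proper and convex, with domain in $U$. It is lower semicontinuous because $B$ is closed and $[0,1]$ is compact.

If $p\in\partial h(x)$, then $(y,t)\mapsto p(y)-t$ attains its supremum on $B$ at $(x,h(x))$. This is impossible, since that functional is nonconstant on $W\times[0,1]$. □

**Corollary 1.** *A Fréchet space $X$ is boundedly tauberian if and only if each of its bounded closed convex subsets with more than one point has a proper support functional. If $X$ is separable and not boundedly tauberian, some nonempty bounded closed convex set has no nonzero support functional.*

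**Proof.** One implication follows from Theorem 1. If $X$ is not boundedly tauberian, choose for each $n$ a bounded $q_n$-Cauchy sequence without weak cluster points. Apply Lemma 5, taking for $W$ their closed linear span, or $W=X$ when $X$ is separable. □

*Remark 1.* The set $U=X$ is tauberian exactly when $X$ is normable. Indeed, in a non-normable space every continuous seminorm $q$ admits an unbounded sequence with $q(x_k)\to0$. Thus Theorem 1 covers the Banach space theorems and the existence of Klee's counterexample, while Corollary 1 and Example 2 cover Peck's.

## 4 Characterizations for total Fenchel-Lagrange duality

Throughout this section, $U$ is a nonempty closed convex subset of the Fréchet space $X$, and $i\in\{1,2,3,4\}$ is fixed. The first statement needs no boundedness.

**Theorem 2.** *The set $U$ is tauberian if and only if the following holds for all admissible data satisfying $(GBCQ_i)$: the functionals $p$ for which $v(P_p)$ is finite and there is strong duality for $(P_p)$ and $(D_p^i)$ are strongly dense in $\{p:v(P_p)>-\infty\}$.*

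**Proof.** "⇒" Apply Theorem 1(iv) to $h=f+\delta_{\mathcal A}$ and use Lemma 4.

"⇐" Suppose $U$ is not tauberian. By Theorem 1 it contains a nonempty, non-affine, closed convex set $A$ without proper support functionals. Fix $a\in A$, and let $\mu$ be the Minkowski gauge of $A-a$. Take $Y=\mathbb R$, $C=\mathbb R_+$, $f=0$ and

$$g(x)=\max\{2\mu(x-a)-1,0\}^2+\delta_A(x).$$

These data are admissible, with $\operatorname{dom}g=A$ and $\mathcal A=a+\frac12(A-a)$. Any $p\in\partial\delta_{\mathcal A}(x)$ is a support functional of $A$, so it is constant on $A$. It therefore belongs to $\partial(0g)(x)$, and $(GBCQ_1)$ holds.

Let $p$ be nonconstant and bounded above on $A$. Then $s=\sigma_A(p)-p(a)>0$. For $x\in A$ and $t\in(0,1]$, we have $g\big(a+\frac{1+t}2(x-a)\big)\le t^2$. For every $\lambda\ge0$ and all small $t>0$, it follows that

$$\sup_U(p-\lambda g)\ge p(a)+\tfrac{1+t}2s-\lambda t^2>p(a)+\tfrac s2=\sigma_{\mathcal A}(p).$$

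So strong duality fails for $(P_{-p})$ and each of its duals.

Hence strong duality with a finite value can hold only for functionals constant on $A$. These form a strongly closed set. Since $A$ is not affine, some functional outside this set gives a finite value, and density fails. □

For bounded $U$, the same condition decides whether a duality gap can occur at all.

**Theorem 3.** *Let $U$ be bounded.*

*(a) If $U$ is tauberian, then all admissible data fulfilling $(GBCQ_i)$ satisfy $v(D_p^i)=v(P_p)$ for every $p\in X^*$.*

*(b) If $U$ is not tauberian, there are admissible data with $f=0$, $Y=\mathbb R$ and $C=\mathbb R_+$ such that all four conditions $(GBCQ_i)$ hold, $\mathcal A$ has more than one point, and*

$$v(D_p^4)<v(P_p)\quad\text{for every $p$ that is nonconstant on }\mathcal A.$$

*The other three duals then have a gap for these $p$ as well.*

**Proof.** (a) Since $U$ is bounded and $f$ has a continuous affine minorant, $v(P_p)$ is finite for all $p$.

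Each dual contains one conjugate of a function with domain in $U$. Adding $p'-p$ to its argument raises that conjugate by at most $\sigma_U(p'-p)$. This gives the first of the two inequalities

$$v(D_p^i)\ge v(D_{p'}^i)-\sigma_U(p'-p),\qquad v(P_{p'})\ge v(P_p)-\sigma_U(p-p'),$$

and the second follows from $\mathcal A\subseteq U$.

By Theorem 2, there are functionals $p'$ with $v(D_{p'}^i)=v(P_{p'})$ that approximate $p$ uniformly on $U$. Hence $v(D_p^i)\ge v(P_p)$, and weak duality gives equality.

(b) For each $n$, choose a $q_n$-Cauchy sequence in $U$ without weak cluster points, and let $W$ be their closed convex hull. Lemma 5 provides sets $G$ and $A$. Put

$$g(x)=\min\{s:(x,s)\in G\}.$$

This function is proper, convex and lower semicontinuous, with $\operatorname{dom}g\subseteq W$. The feasible set is $A$, which is not a singleton.

By Lemma 5(a), each element of $\partial\delta_A(x)$ is constant on $W$, so it lies in $\partial(0g)(x)$. Thus $(GBCQ_1)$ holds. If $p$ is nonconstant on $A$, Lemma 5(b) yields

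$$v(D_{-p}^4)=-\inf_{\lambda\ge0}\sup_{(x,s)\in G}[p(x)-\lambda s]\le-\sigma_A(p)-\gamma<v(P_{-p}).\qquad\square$$

When the geometric constraint set may be chosen freely, a single linear inequality suffices.

**Corollary 2.** *The Fréchet space $X$ is boundedly tauberian if and only if $(GBCQ_i)$ implies $v(D_p^i)=v(P_p)$ for all $p$, for every bounded $U$ and all admissible data.*

*If $X$ is not boundedly tauberian, there are a bounded closed convex set $U$ and a functional $g\in X^*$ with the following properties. The constraint system $x\in U$, $g(x)\le0$ has more than one solution and satisfies the basic constraint qualification, that is, $(GBCQ_1)$ with $f=0$. Yet there is a positive Lagrange duality gap for every continuous linear objective that is nonconstant on the feasible set.*

**Proof.** By Theorem 3(a), only the second assertion needs proof. Identify $X$ with $X_0\times\mathbb R$, where $X_0$ is a closed hyperplane.

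For each $n$, take a bounded $q_n$-Cauchy sequence without weak cluster points. Pass to a subsequence whose real components converge. Its components in $X_0$ then form a bounded $q_n$-Cauchy sequence without weak cluster points. Apply Lemma 5 in $X_0$ to the closed span $W$ of these sequences, and take

$$U=G,\qquad g(x,s)=s.$$

The feasible set is $A\times\{0\}$. If $(p,t)$ is normal to it at some point, then $p$ is constant on $W$. In the decomposition

$$(p,t)=(p,\min\{t,0\})+\max\{t,0\}\,g,$$

the first term is normal to $G$ at the same point. This proves $(GBCQ_1)$. The gap follows from Lemma 5(b), which holds for all real $\lambda$. □

*Remark 2.* Consider a system $x\in U$, $g_t(x)\le0$ $(t\in T)$ with real-valued continuous convex functions $g_t$, and take $Y=\mathbb R^T$. The locally Farkas-Minkowski condition of [9] gives $(GBCQ_1)$ for every real-valued continuous convex objective, by the Moreau-Rockafellar sum rule. If $U$ is bounded and tauberian, Theorem 3 therefore excludes a duality gap for all these objectives, whether or not the primal infimum is attained.

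*Remark 3.* In Theorem 3(a), boundedness of $U$ cannot be replaced by boundedness of $\mathcal A$. In $U=X=c_0$, the system $\pm x_k\le1$ $(k\in\mathbb N)$ is locally Farkas-Minkowski. However, the Lagrange dual has value $-\infty$ for every linear objective in $\ell^1$ with infinite support.

It remains to decide when the dual values are also attained.

**Theorem 4.** *Let $U$ be bounded. Then $U$ is weakly compact if and only if, for all admissible data, $(GBCQ_i)$ implies strong duality for $(P_p)$ and $(D_p^i)$ for every $p\in X^*$.*

**Proof.** "⇒" Every $(P_p)$ is solvable, so Lemma 4 applies.

"⇐" By Theorem 3(b), $U$ is tauberian. Suppose it is not weakly compact. By Eberlein's theorem it contains a separable closed convex set $W$ that is not weakly compact.

James' theorem [10] states that a complete bounded convex subset of a locally convex space is weakly compact if every continuous linear functional attains its supremum on it. Hence some $p_0$ does not attain its supremum on $W$.

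With $v_k,w_k,d_k$ as in Section 3, consider the compact convex set

$$E=\Big\{\sum_k2^{-k}\big(\tfrac12(v_k+w_k)+2\tau_kd_k\big):\sum_k\tau_k^2\le1\Big\}\subseteq W.$$

Its support function is the sum of a linear function and $\|Sp\|_2$, where $Sp=(2^{1-k}p(d_k))_k$. Moreover, $Sp=0$ exactly when $p$ is constant on $W$.

Put $A=\frac12(W+E)$, a closed convex subset of $W$. Then $p_0$ is not a support functional of $A$. Since $E$ is compact, we also have $\sigma_E(p_0)<\sigma_W(p_0)$, and therefore

$$\sigma_A(p_0)<\sigma_W(p_0). \tag{7}$$

Let $T$ be the set of support functionals of $A$. Take $f=0$, $Y=\mathbb R^T$, $C=\mathbb R_+^T$ and

$$g(x)=(t(x)-\sigma_A(t))_{t\in T}.$$

By Theorem 1(iv), $T$ is strongly dense in $X^*$. As $A$ is bounded, strict separation shows that the feasible set is $A$. Every normal to $A$ at a point is the gradient of a constraint active at that point, so $(GBCQ_1)$ holds.

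Strong duality for $(P_{-p_0})$ now provides finitely many $t\in T$ and numbers $\lambda_t>0$ such that, with $u=p_0-\sum_t\lambda_tt$,

$$\sigma_U(u)+\sum_t\lambda_t\sigma_A(t)=\sigma_A(p_0).$$

Since $\sigma_U\ge\sigma_A=\frac12(\sigma_W+\sigma_E)$ and support functions are sublinear, this forces

$$\sigma_U(u)=\sigma_A(u),\qquad\|Su\|_2+\sum_t\lambda_t\|St\|_2=\|Sp_0\|_2.$$

By the equality case of the triangle inequality in $\ell^2$, each $St$ equals $\theta_tSp_0$ for some $\theta_t\ge0$. If $\theta_t>0$, then $t-\theta_tp_0$ is constant on $W$, which would make $p_0$ a support functional of $A$. Hence all $St$ vanish, and $u-p_0$ is constant on $W$.

Finally, $A\subseteq W\subseteq U$ gives $\sigma_A(u)=\sigma_W(u)$. Therefore $\sigma_A(p_0)=\sigma_W(p_0)$, contradicting (7). □

*Remark 4.* By Theorems 1–3 of [4], stable strong duality for the three Fenchel-Lagrange duals is equivalent to the corresponding closedness conditions. Theorem 4 thus identifies the bounded sets $U$ in a Fréchet space for which the implications in [4, Remark 16] can always be reversed.

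## 5 Conclusions and future research

In a Fréchet space, the tauberian property characterizes the closed convex sets on which support functionals and subgradients behave as they do in Banach spaces. It also determines how much the subdifferential conditions for total duality say about problems without optimal solutions. For a bounded geometric constraint set there are three cases, and they are the same for all four duals.

- If the set is weakly compact, the conditions give stable strong duality.
- If it is tauberian but not weakly compact, they exclude every duality gap, but they need not give dual attainment.
- If it is not tauberian, they can hold while every continuous linear objective that is nonconstant on the feasible set has a duality gap.

The implications that start from the tauberian property use neither metrizability nor completeness, so they remain valid in every separated locally convex space. The counterexamples use both. We have not determined the correct criterion in non-metrizable spaces, for instance in complete $(DF)$-spaces.
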